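# THE COST OF GLOBAL CONVERGENCE IN STOCHASTIC APPROXIMATION WITH AVERAGING

Claude

*Autonomous unpublished manuscript*

*Recursive estimation of a linear regression with averaging and a fixed nonlinear transformation of the residual is studied. The noise is independent and has a known density with finite Fisher information. We ask how efficient the method can be if it must converge from every initial point. For unimodal noise the efficiency can be made arbitrarily close to one. For general noise it can be arbitrarily small if the transformation is monotone, or if the inputs are random signs or uniform on a centered cube. For centered Gaussian inputs we obtain an exact variational formula for the best efficiency. It may be less than one, but it exceeds an absolute positive constant, whatever the density and the dimension. This follows from a new inequality for the Fisher information.*

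## 1. INTRODUCTION

Averaging of the iterates [1–3] frees stochastic approximation from the need to know a matrix of derivatives. To reach the Cramér–Rao bound, one must also pass each observation through the score $-p'/p$ of the noise density [4–7]. Theorem 2 of Polyak's paper [1] combines these two devices, with the proviso that the score satisfy a pseudogradient condition, which drives the process toward the solution from any point. The corresponding regression algorithm is written down in Section 4 of [1] without a list of conditions. The proviso can fail, and then the process can be trapped far from the solution. We ask what efficiency remains possible in that case. In terms of loss functions, how accurate can a loss be if it has no traps?

Earlier work takes three approaches. The first assumes the needed sign condition, as in [1, 3] and in the study of nonconvex losses [8]. The second admits only monotone transformations, that is, convex losses. The best of these was found by Feng, Kao, Xu, and Samworth [9], whose work is the closest to ours. Its efficiency exceeds 0.87 for Cauchy noise, but it has no positive lower bound over all densities. The third gives up the single fixed transformation, either varying it with time [10] or correcting a preliminary estimate [11]. Such procedures can be fully efficient, and our negative results do not concern them. Recent refinements of the averaging method [12, 13] deal with remainder terms for a given observation scheme.

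Our main result is that for centered Gaussian inputs, and for mixtures of such inputs, one fixed transformation always gives both global convergence and an asymptotic covariance within an absolute constant factor of the Cramér–Rao bound. No symmetry, unimodality, or moments of the noise are required. We know of no earlier guarantee of this kind that is uniform in the noise density.

## 2. STATEMENT OF THE PROBLEM

We observe $x_k\in R^N$ and $y_k=x_k^T\theta^*+\xi_k$, and estimate $\theta^*$ by the method

$$\theta_{k+1}=\theta_k+\gamma_kx_k\varphi(y_k-x_k^T\theta_k),\qquad \hat\theta_k=\frac1k\sum_{j=0}^{k-1}\theta_j. \tag{1}$$

Write $\mathbf M$ for the mean and $\psi(a)=\mathbf M\varphi(a+\xi)$. The following assumptions apply to (1) throughout.

1. The inputs are independent and identically distributed, with $\mathbf Mxx^T=B>0$ and $\mathbf M|x|^4<\infty$.

2. The noises are independent of each other and of the inputs. They have a common absolutely continuous density $p$ with $J(p)=\int p'^2/p<\infty$.

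3. The steps are $\gamma_k=\gamma(k+1)^{-\alpha}$, where $\gamma>0$ and $\alpha\in(1/2,1)$ is fixed.

4. The function $\varphi$ and its first two derivatives are continuous and bounded, $\psi(0)=0$, and $\psi'(0)>0$.

Put $\Delta=\theta^*-\theta$ and $R(\Delta)=\mathbf Mx\psi(x^T\Delta)$. Suppose that the pseudogradient condition holds:

$$(R(\Delta),\Delta)>0\quad\text{for all }\Delta\ne0. \tag{2}$$

Then $\theta_k\to\theta^*$ almost surely, and (Lemma 1)

$$\sqrt k(\hat\theta_k-\theta^*)\Rightarrow \mathcal N\Big(0,\frac{B^{-1}}{e(\varphi)J(p)}\Big),\qquad e(\varphi)=\frac{\psi'(0)^2}{J(p)\,\mathbf M\varphi(\xi)^2}. \tag{3}$$

The number $e(\varphi)\le1$ is the *efficiency* of $\varphi$. We call $\varphi$ *globally convergent* if $\theta_k\to\theta^*$ almost surely for every $\theta_0$ and every $\gamma>0$. For a given distribution of the inputs, we seek

$$e^*(p)=\sup\{e(\varphi):\ \varphi\text{ is globally convergent}\}.$$

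The proofs are collected in the Appendix.

## 3. UNIMODAL AND OSCILLATING NOISE

We begin with the two extremes.

**THEOREM 1.** If $p$ is unimodal, then for every $\delta>0$ there is a $\varphi$ with $e(\varphi)>1-\delta$ that satisfies (2) for all inputs. Thus $e^*(p)=1$.

For symmetric densities the sign property behind this theorem follows from Anderson's inequality [14]; here symmetry is not needed. In particular, the loss for Cauchy noise in [9] is due to convexity, and global convergence alone does not force it.

Now let $g_\Lambda$ be the centered Cauchy density with scale $\Lambda\ge1$, and consider

$$p(y)=Z^{-1}g_\Lambda(y)\big(1+\tfrac12\cos y\big),\qquad Z=1+\tfrac12e^{-\Lambda}. \tag{4}$$

**THEOREM 2.** Let $\delta>0$, and let $p$ be given by (4).

a) If $\Lambda$ is large enough, then $e(\varphi)<\delta$ for every nondecreasing $\varphi$, and also for every $\varphi$ such that $a\psi(a)\ge0$ for all $a$.

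b) Let $x$ and $-x$ have the same distribution, and let $\chi(z)=\mathbf M\cos(x^Tz)$ have a strict local maximum at some $z\neq0$. Then $e^*(p)\le\delta$ for all sufficiently large $\Lambda$.

Part b) covers independent $\pm1$ coordinates, where $\chi=\prod\cos z_j$, and the uniform distribution on $[-1,1]^N$, where $\chi=\prod z_j^{-1}\sin z_j$. For such inputs, global convergence can cost an arbitrarily large factor in the number of observations.

## 4. GAUSSIAN INPUTS

Let $n_t$ be the density of $\mathcal N(0,t)$. Put $p_t=p*n_t$, $p_0=p$, and

$$\ell_t(\varphi)=-\int\varphi\,p_t'.$$

If $x\sim\mathcal N(0,B)$, integration by parts gives

$$R(\Delta)=\ell_t(\varphi)B\Delta,\qquad t=\Delta^TB\Delta. \tag{5}$$

Thus (2) becomes a family of linear constraints on $\varphi$. Let $\mathcal K(p)$ be the set of finite sums

$$q=p+\sum_i\mu_ip_{t_i},\qquad \mu_i\ge0,\quad t_i>0,$$

and define

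$$J_G(p)=\lim_{\varepsilon\downarrow0}\ \inf_{q\in\mathcal K(p)}\int\frac{q'^2}{p+\varepsilon}. \tag{6}$$

The limit exists by monotonicity.

**THEOREM 3.** For centered Gaussian inputs, $e^*(p)=J_G(p)/J(p)$. This value is approached by transformations that depend only on $p$ and satisfy (2) whenever the distribution of the inputs is a mixture of centered Gaussian distributions.

As in [9], the optimization reduces to a projection in a Hilbert space. The harder matter is the size of $J_G$.

**THEOREM 4.** There is an absolute constant $c>0$ such that, for every density $p$ with $J(p)<\infty$,

$$cJ(p)\le J_G(p)\le J(p). \tag{7}$$

In particular, for any finite collection of $\mu_i\ge0$ and $t_i>0$,

$$\int\frac{\big(p'+\sum_i\mu_ip'_{t_i}\big)^2}{p}\ \ge\ c\int\frac{p'^2}{p}. \tag{8}$$

There is a smooth positive density for which $J_G(p)<J(p)$.

**COROLLARY.** For every $p$ with $J(p)<\infty$ there is a transformation $\varphi$ with the following property. In any dimension, and for any inputs that satisfy assumption 1 and are a mixture of centered Gaussian vectors, method (1) converges from every initial point, and (3) holds with $e(\varphi)\ge c/2$.

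The mixtures include inputs with independent centered Laplace or logistic coordinates. By Theorem 2a), the corollary is false for monotone transformations. By Theorem 2b), it is false for general inputs. By the last assertion of Theorem 4, efficiency arbitrarily close to one is not always available even for Gaussian inputs.

Let us explain the difficulty in (8). Without the weight $1/p$, it follows from Plancherel's theorem. This corresponds to the transformation $\varphi=-p'$ used in minimum $L^2$ distance estimation [15], which satisfies all the constraints but discounts the information located where $p$ is small. With the weight, one has to invert a convolution operator in $L^2(1/p)$, uniformly in the $\mu_i$ and $t_i$, although $p$ need not satisfy any Muckenhoupt condition. This is possible because the function to be recovered is the derivative of $p$ itself, and $p$ is nonnegative.

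## 5. STOCHASTIC OPTIMIZATION

For the minimization problem of [1] the method is

$$x_{k+1}=x_k-\gamma_k\varphi(\nabla f(x_k)+\xi_k),\qquad \hat x_k=\frac1k\sum_{j=0}^{k-1}x_j. \tag{9}$$

Let $f$ have a Lipschitz Hessian with $lI\le\nabla^2f\le LI$, $l>0$. Denote its minimum point by $x^*$, and put $H=\nabla^2f(x^*)$. The steps are as before, and the $\xi_k\in R^N$ are independent with density $p$.

**THEOREM 5.** a) Let $p$ be bounded, let the sets $\{p>t\}$ be convex, and let $\sqrt p$ have a square integrable weak gradient. Denote the Fisher matrix by $J$. For every $\delta>0$ there is a $\varphi$, independent of $f$, for which (9) converges almost surely from every point, and $\sqrt k(\hat x_k-x^*)$ is asymptotically normal with mean zero and covariance at most $(1+\delta)H^{-1}J^{-1}H^{-1}$.

b) Let $N=1$, $f(x)=x^2/2$, and $\delta>0$. For the density (4) with large $\Lambda$, every globally convergent $\varphi$ satisfying assumption 4 has $e(\varphi)<\delta$.

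Thus the corollary has no counterpart for (9). It is the smoothing produced by the random inputs that bounds the loss.

## 6. REALIZATION OF THE METHOD

The transformation is determined once, before the observations begin. For a small $\varepsilon$, one solves the nonnegative least squares problem in (6) over the closure of the admissible $q'$. One then smooths $-q'/(p+\varepsilon)$ slightly, adds a small increasing function, and subtracts the mean. Method (1) itself needs no matrices and no knowledge of $B$.

As in [1], the density is assumed known. The results are asymptotic: we do not bound the time needed to approach $\theta^*$ uniformly in $p$. We have not computed the best constant in (7), and the value supplied by the proof is small.

## APPENDIX

**1.** We first give three lemmas on the recursions. The first is a special case of [3, Theorem 2 and its proof].

**LEMMA 1** [3]. Let $\Delta_{k+1}=\Delta_k-\gamma_kY(\Delta_k,\omega_k)$, where the $\omega_k$ are independent and identically distributed and the steps satisfy assumption 3. Suppose that:

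- $\mathbf M|Y(\Delta,\omega)|^2\le C$, $\ \mathbf M|Y(\Delta,\omega)-Y(0,\omega)|^2\le C|\Delta|^2$, and $S=\mathbf MY(0,\omega)Y(0,\omega)^T>0$;
- $R(\Delta)=\mathbf MY(\Delta,\omega)$ is continuous and equals $G\Delta+O(|\Delta|^2)$, where the eigenvalues of $G$ have positive real parts;
- for some $\lambda>0$ there is a function $V\ge\lambda|\Delta|^2$ with $V(0)=0$ and Lipschitz gradient, such that $(\nabla V,R)>0$ for $\Delta\ne0$ and $(\nabla V,R)\ge\lambda V$ near zero.

Then $\Delta_k\to0$ almost surely, and $k^{-1/2}\sum_{j<k}\Delta_j\Rightarrow\mathcal N(0,G^{-1}S(G^{-1})^T)$.

Under (2), the choice $Y=x\varphi(\xi+x^T\Delta)$, $V=|\Delta|^2$, $G=\psi'(0)B$ gives (3).

**LEMMA 2.** For the same recursion assume only that $\mathbf M|Y|^2\le C$. Let $W\ge0$ have bounded continuous second derivatives, with $(\nabla W,R)\ge0$ and $W(\Delta_0)=0$. If $\gamma$ is small, then with probability at least $1/2$ we have $W(\Delta_k)<1$ for all $k$.

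*Proof.* By Taylor's formula, $W(\Delta_k)+C'\sum_{j\ge k}\gamma_j^2$ is a nonnegative supermartingale for a suitable $C'$. Its initial value is $O(\gamma^2)$. Apply the maximal inequality. ∎

Below, $\tau(y)=y/\sqrt{1+|y|^2}$.

**LEMMA 3.** Let $p$ be as in Theorem 5a). There are smooth $\varphi$, bounded together with their derivatives, such that $\psi(0)=0$ and $(\psi(a),a)\ge\lambda_\varphi|a|\min(1,|a|)$ with $\lambda_\varphi>0$, and such that $\psi'(0)$ and $\mathbf M\varphi\varphi^T$ are arbitrarily close to $J$.

*Proof.* Both $p$ and $\nabla p$ belong to $L^2$. Take $\varphi_\varepsilon=-\nabla p/(p+\varepsilon)\in L^2$, and put $D_t=\{p>t\}$. Then $\psi_\varepsilon=-\nabla F$, where

$$F(a)=\int\ln\Big(1+\frac{p(y+a)}\varepsilon\Big)p(y)\,dy=\int_0^\infty\!\!\int_0^\infty\operatorname{vol}\big((D_s-a)\cap D_t\big)\frac{ds\,dt}{s+\varepsilon}.$$

The volume is log-concave in $a$, since convolution preserves log-concavity [16]. It is largest at $a=0$, since one of $D_s,D_t$ contains the other. Hence it does not increase along rays from the origin. Therefore $\psi_\varepsilon(0)=0$ and $(\psi_\varepsilon(a),a)\ge0$. As $\varepsilon\to0$, both $\psi_\varepsilon'(0)=\int\nabla p\nabla p^T/(p+\varepsilon)$ and $\mathbf M\varphi_\varepsilon\varphi_\varepsilon^T$ tend to $J$.

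Choose $\tilde\varphi\in C_c^\infty$ with $\|\tilde\varphi-\varphi_\varepsilon\|_2\le s^2$. The corresponding means and their first derivatives differ uniformly by $O(s^2)$. Let $\varphi$ be $\tilde\varphi+s\tau$ minus its mean. The matrix $\mathbf M\tau'(a+\xi)$ is continuous and positive definite, so

$$(\psi(a),a)\ge\big(c_ps-O(s^2)\big)|a|\min(1,|a|),\qquad c_p>0.$$

It remains to take $s$ small. ∎

**2.** The next two lemmas contain the main argument. We use Whitney's decomposition and the usual near and far estimates for singular integrals [17]. The tent functions below give a finite difference form of Glaeser's observation [18] that a nonnegative function with a large slope must bend. In this item, $C$ denotes absolute constants.

Let $\mathcal P$ be the class of locally absolutely continuous functions $P$ on the line with $0<\inf P\le\sup P<\infty$ and $P'\in L^2$. Write $\|u\|_w^2=\int u^2w$ and $J(P)=\|P'\|_{1/P}^2$.

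For an operator $T$ on $L^2$, let $[T]$ be the least number that bounds its norm and satisfies

$$|Tb'(y)|\le[T]\int\frac{|b(z)|}{(y-z)^2}\,dz$$

almost everywhere outside the support of $b$, for all compactly supported $b$ with $b'\in L^2$. For the Fourier multiplier $m(D)$ with symbol $m$,

$$[m(D)]\le C\max_{0\le j\le3}\ \sup_{\omega\neq0}|\omega^jm^{(j)}(\omega)|. \tag{A.1}$$

Indeed, normalize the maximum to one and split $m$ smoothly into pieces on $|\omega|\asymp2^i$. The kernel of the $i$th piece has derivative at most $C4^i\min(1,|2^iz|^{-3})$, and these bounds sum to $Cz^{-2}$.

A *test kernel* is a real function $K$ whose Fourier transform is in $C_c^2$. It satisfies $|K|+|K'|\le C_K(1+z^2)^{-1}$.

**LEMMA 4.** For each $P\in\mathcal P$ there is a $u\in L^2$ such that, with $J=J(P)$:

a) $\int uP'\ge J$;

b) $\|Tu\|_P\le C[T]\sqrt J$ for every $T$;

c) $\|K*u\|_\infty\le C_K$ for every test kernel $K$;

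d) $\|K*u\|_{w*P}\le C_{K,w}\sqrt J$ for every test kernel $K$ and every probability density $w$ with finite fourth moment.

None of the constants depends on $P$.

*Proof.* Convolution with $K(\cdot+z)$ has $[T]\le C_K(1+z^2)$, and

$$\|K*u\|_{w*P}^2=\int w(z)\,\|K(\cdot+z)*u\|_P^2\,dz.$$

Thus d) follows from b). If $\sup P\le2\inf P$, take $u=P'/P$. Then a) and b) are immediate, and c) holds because $u$ is the derivative of a function with values in $[0,\ln2]$. From now on let $\sup P>2\inf P$.

*Partition of the line.* Let $r(y)$ be the smallest $r$ for which the maximum of $P$ on $[y-r,y+r]$ is twice its minimum there. The function $r$ is positive, finite, and 1-Lipschitz.

Put $h=\sqrt P$. The integral of $|h'|$ over this interval is at least $(1-2^{-1/2})h(y)$. Hence $h/r$ is bounded by a constant times the Hardy–Littlewood maximal function of $h'$. The maximal operator is bounded on $L^2$, so $\int P/r^2\le CJ$.

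Choose points $y_i$, $i\in\mathbb Z$, with $y_{i+1}=y_i+r(y_i)/10$. Put $r_i=r(y_i)$, $P_i=P(y_i)$, and $E_i=[y_i,y_{i+1})$. The $E_i$ partition the line. On $I_i=\{|y-y_i|\le r_i/2\}$, the functions $r$ and $P$ are within a factor 2 of $r_i$ and $P_i$. Consequently the $I_i$ have bounded overlap, and

$$\sum_iP_i/r_i\le C\int P/r^2\le CJ. \tag{A.2}$$

Since $r(z)+|z-y|\ge(r(y)+|z-y|)/2$, we also have, for $s\ge0$,

$$\sum_i\frac{r_i}{(s+r_i+|y-y_i|)^2}\le C\int\frac{dz}{(s+r(z)+|z-y|)^2}\le\frac C{s+r(y)}. \tag{A.3}$$

*Construction of $u$.* Take smooth functions $0\le\eta_i\le1$, equal to one on $E_i$ and supported in $|y-y_i|\le r_i/4$, with $|\eta_i^{(j)}|\le Cr_i^{-j}$ for $j=1,2$. Put $v_i=\eta_iP/P_i$. Then $|v_i|\le2$ and

$$\int P'v_i'=\frac1{P_i}\int\eta_iP'^2-\frac1{2P_i}\int\eta_i''P^2\ge\frac12\int_{E_i}\frac{P'^2}P-C_0\frac{P_i}{r_i}, \tag{A.4}$$

where $C_0$ is absolute. By (A.2) and bounded overlap,

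$$\sum_iP_i\|v_i'\|_2^2\le CJ. \tag{A.5}$$

To compensate for the last term of (A.4), let $L_i$ be the affine function that agrees with $P$ at $z_\pm=y_i\pm10r_i$. It is positive at both points. Hence on $[y_i-r_i,y_i+r_i]$ the ratio of any two of its values is at most $11/9$.

On the same interval $P$ takes values $d$ and $2d$, with $d\ge P_i/2$. If $|P-L_i|<d/4$ at both of the corresponding points, two values of $L_i$ would have ratio above $7/5>11/9$. So there is a point $z$ with

$$|z-y_i|\le r_i,\qquad |P(z)-L_i(z)|\ge P_i/8.$$

Let $b_i$ be the continuous function that vanishes outside $[z_-,z_+]$, equals $\operatorname{sign}(P(z)-L_i(z))$ at $z$, and is affine on $[z_-,z]$ and $[z,z_+]$. Then $|b_i|\le1$, $|b_i'|\le1/r_i$, and

$$\int P'b_i'=|P(z)-L_i(z)|\Big(\frac1{z-z_-}+\frac1{z_+-z}\Big)\ge\frac{P_i}{40r_i}. \tag{A.6}$$

Set

$$u=4\sum_i(v_i'+40C_0b_i'),$$

summing over a finite set of indices whose intervals $E_i$ carry at least half of $\int P'^2/P$. Assertion a) follows from (A.4) and (A.6).

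*Proof of b).* Outside $I_i$, the function $|Tv_i'|$ is at most $C[T]r_i(r_i+|y-y_i|)^{-2}$. The same bound holds for $|Tb_i'|$ outside $I_i^*=\{|y-y_i|\le20r_i\}$. By (A.3), these far parts sum to at most $C[T]/r(y)$. By (A.2), their sum has $P$-norm at most $C[T]\sqrt J$.

For the near parts of the $v_i$, bounded overlap and (A.5) give

$$\Big\|\sum_i1_{I_i}Tv_i'\Big\|_P^2\le C[T]^2\sum_iP_i\|v_i'\|_2^2\le C[T]^2J.$$

For the near parts of the $b_i$, fix $j$ and consider the indices $i$ for which $I_i^*$ meets $E_j$. The Lipschitz property gives $r_i\ge r_j/24$. For each $s$, at most $C$ of these indices have $s\le r_i<2s$, because their intervals $E_i$ are disjoint, have length at least $s/10$, and lie within $Cs$ of $y_j$. Since $\|b_i'\|_2\le Cr_i^{-1/2}$, summing a geometric series gives

$$\Big\|\sum_i1_{I_i^*}Tb_i'\Big\|_{L^2(E_j)}\le C[T]r_j^{-1/2}.$$

Square this, multiply by $P_j$, and sum over $j$ using (A.2). This proves b).

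*Proof of c).* The sum of the $v_i$ is bounded by $C$, so its contribution is at most $C\|K'\|_1$. For the tents,

$$|K*b_i'(y)|\le C_Kr_i(1+r_i+|y-y_i|)^{-2}.$$

When $r_i\le1$ or $y\notin I_i^*$, this follows from $K*b_i'=K'*b_i$. In the remaining case it follows from $|K*b_i'|\le\|K\|_1/r_i$. Now apply (A.3) with $s=1$. ∎

**LEMMA 5.** There is an absolute constant $C_*$ with the following property. Let $A(\omega)=1+\sum_i\mu_ie^{-t_i\omega^2/2}$ be a finite sum with $\mu_i\ge0$ and $t_i>0$. Let $0<\Omega\le\infty$, and let $P\in\mathcal P$ be such that the Fourier transform of $P'$ vanishes for $|\omega|>\Omega$. Then, with $A(\infty)=1$,

$$A(2\Omega)\sqrt{J(P)}\le C_*\|A(D)P'\|_{1/P}. \tag{A.7}$$

*Proof.* We proceed in four stages.

*a) The inverse symbol.* Put $\rho(\omega)=A(\omega/2)/A(\omega)\ge1$. For $j\le3$,

$$|\omega^j\partial_\omega^je^{-t\omega^2/2}|\le Ce^{t\omega^2/16}e^{-t\omega^2/2}.$$

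Give the terms of $A(\omega)$, including the constant term with $t=0$, probabilities proportional to their size. The mean of $e^{3t\omega^2/8}$ is then $\rho(\omega)$. Jensen's inequality yields $|\omega^jA^{(j)}|\le C\rho^{1/6}A$.

Fix a smooth even function $0\le\zeta\le1$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$m(\omega)=\frac{A(2\Omega)\zeta(\omega/\Omega)}{A(\omega)},\qquad F=\frac{A(D)P'}{A(2\Omega)},\qquad I=\|F\|_{1/P}.$$

Then $P'=m(D)F$, and

$$0\le m\le1,\qquad|\omega^jm^{(j)}(\omega)|\le C\rho(\omega)^{1/2}\quad(j\le3). \tag{A.8}$$

We must prove $\sqrt J\le C_*I$, where $J=J(P)$. We will have $C_*\ge1$, so we may assume that $J>0$ and $I\le\sqrt J$.

*b) The induction.* Let $\rho_0\ge4$ be an absolute constant to be chosen. Call $\omega>0$ *steep* if $\rho(\omega)\ge\rho_0$. Since $\rho\to1$ at zero and at infinity, the steep frequencies form a compact subset of $(0,\infty)$.

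If there are none in $(0,2\Omega]$, then Lemma 4, (A.1), and (A.8) give

$$J\le\int uP'=\int(m(D)u)F\le C\rho_0^{1/2}I\sqrt J. \tag{A.9}$$

This covers all sufficiently small $\Omega$.

Otherwise let $\omega_0$ be the largest steep frequency in $(0,2\Omega]$. We shall deduce (A.7) from its validity for bandwidths at most $\omega_0/4\le\Omega/2$. Repeated doubling then covers every finite $\Omega$, and one further application covers $\Omega=\infty$.

The assertion is invariant under a dilation of the line with the corresponding rescaling of the $t_i$. We may therefore take $\omega_0=4$. Let $u$ be given by Lemma 4 after this dilation.

Fix an even probability density $\nu(z)\asymp(1+|z|)^{-6}$ whose Fourier transform $\hat\nu$ is supported in $[-1,1]$. For example, normalize $\sum_{j=-1}^1s(z+3\pi j)^6$, where $s(z)=z^{-1}\sin(z/6)$. Then $\hat\nu\in C^4$, and $\hat\nu\ge1/2$ on $[-\kappa,\kappa]$ for some absolute $\kappa\in(0,1)$. Put

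$$\nu_1(z)=\frac\kappa8\,\nu\Big(\frac{\kappa z}8\Big),\qquad Q_0=\nu*P,\qquad Q_1=\nu_1*P,\qquad\rho_1=\frac{A(\kappa/4)}{A(2\Omega)}.$$

Since $4\le2\Omega$ and the frequency 4 is steep, $\rho_1\ge A(2)/A(2\Omega)\ge\rho_0$.

For any probability density $w$, the inequality $(w*|F|)^2\le(w*P)\,(w*(F^2/P))$ gives

$$\big\|w*|F|\big\|_{1/(w*P)}\le I. \tag{A.10}$$

The functions $Q_0,Q_1\in\mathcal P$ have bandwidths at most $1$ and $\kappa/8$. By the induction hypothesis and (A.10),

$$\sqrt{J(Q_0)}\le C_*I/\rho_0,\qquad\sqrt{J(Q_1)}\le C_*I/\rho_1. \tag{A.11}$$

*c) Low and high frequencies.* Put

$$\zeta_0(\omega)=\zeta(2\omega/\kappa),\qquad\zeta_2(\omega)=1-\zeta(\omega/4),\qquad\zeta_1=1-\zeta_0-\zeta_2.$$

Then $J\le S_0+S_1+S_2$, where $S_j=\int(\zeta_j(D)u)P'$.

Let $K_0$ be the test kernel with transform $\zeta_0/\hat\nu$. By Lemma 4d) and (A.11),

$$S_0=\int(K_0*u)Q_0'\le C\sqrt J\sqrt{J(Q_0)}\le CC_*\rho_0^{-1}I\sqrt J.$$

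The symbol $\zeta_2m$ vanishes unless $4<|\omega|<2\Omega$, and there $\rho<\rho_0$. As in (A.9),

$$S_2\le C\rho_0^{1/2}I\sqrt J.$$

*d) The intermediate band.* Let $K_1$ have transform $\zeta(\omega/8)$, which equals one on the support of $\zeta_1$. Put $U=K_1*u$ and $T=(\zeta_1m)(D)$. Then

$$S_1=\int(TU)(K_1*F).$$

Since $K_1$ decreases rapidly, $|K_1|\le C\nu_1$. Thus (A.10) gives $S_1\le CI\|TU\|_{Q_1}$. By Lemma 4, $\|U\|_\infty\le C$ and $\|U\|_{Q_1}\le C\sqrt J$.

The operator $T$ has norm at most one on $L^2$. Its symbol is supported in $\kappa/2\le|\omega|\le\min(8,2\Omega)$, where $\rho\le\rho_1$. By (A.8), its kernel $K_T$ satisfies $|K_T(z)|\le C\rho_1^{1/2}(1+|z|)^{-3}$.

With $v=\sqrt{Q_1}$, we have

$$v(y)\,TU(y)-T(vU)(y)=\int K_T(z)\big(v(y)-v(y-z)\big)U(y-z)\,dz.$$

By Minkowski's inequality and (A.11), the $L^2$ norm of the right side is at most

$$\|U\|_\infty\|v'\|_2\int|zK_T(z)|\,dz\le C\rho_1^{1/2}\sqrt{J(Q_1)}\le CC_*\rho_0^{-1/2}I.$$

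Here the steepness of the symbol costs a factor $\rho_1^{1/2}$, while the flatness that it forces on $Q_1$ gains a factor $\rho_1$. Using $I\le\sqrt J$, we obtain

$$S_1\le C(1+C_*\rho_0^{-1/2})I\sqrt J.$$

Adding the three estimates gives

$$\sqrt J\le C_1\big(\rho_0^{1/2}+C_*\rho_0^{-1/2}\big)I,$$

where $C_1\ge1$ depends on neither $\rho_0$ nor $C_*$, and may be taken to cover (A.9) as well. The choice $\rho_0=C_*=4C_1^2$ closes the induction. ∎

**3. Proof of Theorem 1.** A density with finite $J(p)$ is bounded, since $\int|p'|\le\sqrt{J(p)}$. Apply Lemma 3 in dimension one. Then $(R(\Delta),\Delta)=\mathbf M(x^T\Delta)\psi(x^T\Delta)>0$ for $\Delta\ne0$, because $B>0$. The efficiency is as close to one as desired. ∎

**4. Proof of Theorem 2.** Direct calculation gives $\mathbf M\cos\xi\ge1/4$. Since $\mathbf M\cos\xi=-\int p'(y)\sin y\,dy$, we have $J(p)\ge1/16$.

Let $e(\varphi)\ge\delta$, and normalize $\mathbf M\varphi^2=1$. Then $\psi'(0)\ge\sqrt\delta/4$ and $\int\varphi^2g_\Lambda\le3$. In the formula $\psi(a)=\int\varphi(y)p(y-a)\,dy$, replace the factor $g_\Lambda(y-a)$ by $g_\Lambda(y)$. Since

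$$\int\frac{(g_\Lambda(y-a)-g_\Lambda(y))^2}{g_\Lambda(y)}\,dy=\frac{a^2}{2\Lambda^2},$$

the Cauchy–Schwarz inequality gives

$$|\psi(a)-c_0-c_1\cos a-c_2\sin a|\le2|a|/\Lambda \tag{A.12}$$

for some numbers $c_0,c_1,c_2$. Hence $|\psi'(0)-c_2|\le2/\Lambda$, and $c_2\ge\sqrt\delta/8$ when $\Lambda\ge16/\sqrt\delta$.

a) For large $\Lambda$ we have $\psi(3\pi/2)-\psi(-3\pi/2)\le-2c_2+6\pi/\Lambda<0$. This contradicts both monotonicity and the sign condition.

b) We have $R=\nabla F$, where $F(\Delta)=\mathbf M\int_0^{x^T\Delta}\psi(a)\,da$. By symmetry and (A.12),

$$|F(\Delta)-c_2(1-\chi(\Delta))|\le\Delta^TB\Delta/\Lambda.$$

Choose a closed ball $E$ around $z$, not containing zero, such that $\max_{\partial E}\chi<\chi(z)$. For all $\Lambda$ above a threshold independent of $\varphi$, we get $\min_{\partial E}F>F(z)$.

Take a smooth nondecreasing $\sigma$ with values in $[0,1]$ that vanishes at $F(z)$ and reaches one strictly below $\min_{\partial E}F$. Put $W=\sigma(F)$ on $E$ and $W=1$ elsewhere. By Lemma 2, for $\Delta_0=z$ and small $\gamma$, all the $\Delta_k$ and their averages remain in $E$ with probability at least $1/2$. So $\varphi$ is not globally convergent. ∎

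**5. Proof of Theorem 3.** We prove the two inequalities separately.

*a) Construction.* Fix $\varepsilon>0$ and put $P=p+\varepsilon$. Let $F$ be the element of least norm in the closure of the convex set $\{q':q\in\mathcal K(p)\}$ in $L^2(1/P)$. Put $d=\|F\|_{1/P}^2$. We have $d>0$, because $P$ is bounded and $\|q'\|_2\ge\|p'\|_2$ by Plancherel's theorem.

The closure contains $p'$, and also $F+sp_t'$ for $s,t>0$. Minimality gives $\int Fp'/P\ge d$ and $\int Fp_t'/P\ge0$. Thus $\varphi_0=-F/P\in L^2$ satisfies

$$\ell_0(\varphi_0)\ge d,\qquad\ell_t(\varphi_0)\ge0,\qquad\mathbf M\varphi_0^2\le d.$$

Let $\varphi$ be $\varphi_0*n_s+s\tau$ minus its mean. It satisfies assumption 4, and

$$\ell_t(\varphi)=\ell_{t+s}(\varphi_0)+s\int\tau'p_t>0\qquad(t\ge0).$$

Moreover, $\liminf_{s\to0}e(\varphi)\ge d/J(p)$, and $d\to J_G(p)$ as $\varepsilon\to0$.

If $x$ is conditionally $\mathcal N(0,\Sigma)$ given a random matrix $\Sigma$, then (5) gives $(R(\Delta),\Delta)=\mathbf M\,t\ell_t(\varphi)$ with $t=\Delta^T\Sigma\Delta$. This is positive for $\Delta\ne0$, so (2) holds.

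*b) Converse.* Let $\varphi$ be globally convergent for $x\sim\mathcal N(0,B)$. Then $\ell_t(\varphi)\ge0$ for all $t$. Otherwise $\ell_t<0$ on some interval $[t_1,t_2]$ with $t_1>0$. Apply Lemma 2 to $W=\sigma(\Delta^TB\Delta)$, where $\sigma$ decreases smoothly from one to zero on that interval. By (5), a process started outside the larger ellipsoid with small $\gamma$ stays outside the smaller one with probability at least $1/2$, a contradiction.

We must approximate $\varphi$ by functions in $L^2$ without violating the constraints. For $s>0$, put $\phi=\varphi+s\tau$. Then $\ell_t(\phi)\ge c_1(1+t)^{-1/2}$ for some $c_1>0$. For $\Lambda\ge1$, put

$$\phi_\Lambda(y)=\phi(y)(1+y^2/\Lambda)^{-1/3}\in L^2.$$

We claim that $\ell_t(\phi_\Lambda)\ge0$ for all $t$ when $\Lambda$ is large.

Write $\ell_t^0(\phi)=-\int\phi n_t'$. Substituting $y=\sqrt t\,z$ gives

$$|\ell_t(\phi_\Lambda)-\ell_t^0(\phi_\Lambda)|\le\beta(t)\,t^{-1/2}(1+t/\Lambda)^{-1/3}, \tag{A.13}$$

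where

$$\beta(t)=\|\phi\|_\infty\,\mathbf M\int\max(1,|z|^{-2/3})\,|n_1'(z-\xi/\sqrt t)-n_1'(z)|\,dz.$$

By bounded convergence, $\beta(t)\to0$ as $t\to\infty$. Inequality (A.13) also holds for $\Lambda=\infty$. It follows that, for some $c_2,c_3>0$,

$$G(t):=t^{3/2}\ell_t^0(\phi)=\frac1{\sqrt{2\pi}}\int y\phi(y)e^{-y^2/(2t)}dy\ge c_2t-c_3\qquad(t>0).$$

Let $X$ have the gamma distribution with $\mathbf Me^{-aX}=(1+a)^{-1/3}$. Using $(1+a)^{-1}\ge e^{-a}$, we get

$$t^{3/2}\ell_t^0(\phi_\Lambda)=\mathbf M\,G\Big(\frac t{1+2Xt/\Lambda}\Big)\ge c_2t(1+2t/\Lambda)^{-1/3}-c_3.$$

Together with (A.13), this shows that $\ell_t(\phi_\Lambda)>0$ for $t\ge t_*$, where $t_*$ does not depend on $\Lambda\ge1$. On $[0,t_*]$, the values $\ell_t(\phi_\Lambda)=\int\phi_\Lambda'p_t$ tend uniformly to $\ell_t(\phi)>0$ as $\Lambda\to\infty$. The claim follows.

Consequently, for every $q\in\mathcal K(p)$,

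$$\ell_0(\phi_\Lambda)\le-\int\phi_\Lambda q'\le\|\phi_\Lambda\|_{p+\varepsilon}\,\|q'\|_{1/(p+\varepsilon)}.$$

Take the infimum over $q$. Then let $\varepsilon\to0$, $\Lambda\to\infty$, and $s\to0$, in that order. We obtain $\psi'(0)^2\le J_G(p)\,\mathbf M\varphi^2$. ∎

**6. Proof of Theorem 4.** The choice $q=p$ gives $J_G\le J$. For the lower bound, note that $P=p+\varepsilon\in\mathcal P$, and that $q'=A(D)P'$ for $q\in\mathcal K(p)$. Lemma 5 with $\Omega=\infty$ gives

$$\int\frac{q'^2}{p+\varepsilon}\ge C_*^{-2}\int\frac{p'^2}{p+\varepsilon}.$$

Letting $\varepsilon\to0$ proves (7) and (8) with $c=C_*^{-2}$.

For the last assertion, let $g$ be the standard Cauchy density. Take a nonzero smooth $\eta\ge0$ supported in $[-\delta,\delta]$, and let $p$ be proportional to $ge^{-\Lambda\eta}$. For small $\delta$, we have $\|p-g\|_1=O(\delta)$ uniformly in $\Lambda>0$. Also $(g*n_1)''(0)<0$, because the Fourier transform of $g*n_1$ is positive. Hence we can fix $\delta$ and $b>0$ so that $p_1''\le-b$ on $[-\delta,\delta]$ for every $\Lambda$.

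Since $|g'/g|\le1$ and $\|p_1'\|_1\le1$,

$$\int\frac{p_1'p'}p=\int p_1'\frac{g'}g+\Lambda\int p_1''\eta\le1-\Lambda b\int\eta<0$$

for large $\Lambda$. For this fixed $\Lambda$ we have $|p_1'|=O(g)$ and $p\asymp g$, so $\int p_1'^2/p<\infty$. For small $\mu>0$, therefore,

$$J_G(p)\le\int\frac{(p'+\mu p_1')^2}p<J(p).\qquad∎$$

**7. Proof of Theorem 5.** a) Take $\varphi$ from Lemma 3, and apply Lemma 1 with $V(\Delta)=f(x^*+\Delta)-f(x^*)$ and $G=\psi'(0)H$. The eigenvalues of $G$ have positive real parts, because the symmetric part of $\psi'(0)$ is positive definite. The limiting covariance can be made arbitrarily close to $H^{-1}J^{-1}H^{-1}$.

b) If $e(\varphi)\ge\delta$, then by Theorem 2a) there is an interval on which $a\psi(a)<0$. Let $W$ pass smoothly and monotonically across this interval, from one on the side of the origin to zero on the other side. Then $W'\psi\ge0$, and Lemma 2 excludes global convergence. ∎

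## LITERATURE CITED

1. B. T. Polyak, "New method of stochastic approximation type," Autom. Remote Control, 51, No. 7, 937–946 (1990).
2. D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," Tech. Report 781, Cornell University (1988).
3. B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 30, 838–855 (1992).
4. D. Anbar, "On optimal estimation methods using stochastic approximation procedures," Ann. Statist., 1, 1175–1184 (1973).
5. S. N. Abdelhamid, "Transformation of observations in stochastic approximation," Ann. Statist., 1, 1158–1174 (1973).
6. B. T. Polyak and Ya. Z. Tsypkin, "Adaptive estimation algorithms (convergence, optimality, stability)," Avtomat. Telemekh., No. 3, 71–84 (1979).
7. B. T. Polyak and Ya. Z. Tsypkin, "Optimal pseudogradient adaptation algorithms," Avtomat. Telemekh., No. 8, 74–84 (1980).
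8. S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," Ann. Statist., 46, 2747–2774 (2018).
9. O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688 (2024).
10. V. Fabian, "Asymptotically efficient stochastic approximation; the RM case," Ann. Statist., 1, 486–495 (1973).
11. P. J. Bickel, "One-step Huber estimates in the linear model," J. Amer. Statist. Assoc., 70, 428–434 (1975).
12. M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov, "Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation," arXiv:2410.05106 (2024).
13. D. Belomestny, A. Naumov, and S. Samsonov, "Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent," arXiv:2611.01155 (2026).
14. T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," Proc. Amer. Math. Soc., 6, 170–176 (1955).
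15. A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones, "Robust and efficient estimation by minimising a density power divergence," Biometrika, 85, 549–559 (1998).
16. A. Prékopa, "On logarithmic concave measures and functions," Acta Sci. Math. (Szeged), 34, 335–343 (1973).
17. E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press (1970).
18. G. Glaeser, "Racine carrée d'une fonction différentiable," Ann. Inst. Fourier, 13, No. 2, 203–210 (1963).
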